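\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\DeclareMathOperator{\FP}{FP}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\noindent{\Large\bf A short proof of the classification of robust motifs}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
A directed graph is a robust motif if all competitive, nondegenerate
threshold-linear networks with that graph and uniform positive input have the
same fixed point supports. Curto, Langdon and Morrison showed that the robust
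motifs consist of two infinite families and four small graphs. We give a short,
self-contained proof of their theorem. By varying the input to a silent neuron,
we find that a robust motif obeys two rules: no edge leaves a set without a
source, and every nonempty proper subset has a target. These rules alone force
the graph to be on the list. The proof needs neither the classification of
flexible motifs nor the collapse, general domination and parity theorems.

\tableofcontents

\section{Introduction}

How much can be said about the steady states of a neural network when its
wiring diagram is known but its synaptic weights are not? This question has a
precise form for threshold-linear networks (TLNs), in which the firing rates of
$n$ neurons obey
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Bigl[\,\sum_{j=1}^n W_{ij}x_j+\theta\Bigr]_+,
\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
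Here $[y]_+=\max(y,0)$, and all neurons share the input $\theta>0$. The
\emph{support} of a fixed point $x$ is $\{i: x_i>0\}$, and $\FP(W)$ is the
collection of supports that occur.

The wiring diagram of $W$ is the loopless directed graph $G_W$ that has an edge
$j\to i$ exactly when $j\ne i$ and $W_{ij}>-1$. We call $W$ \emph{admissible}
for a graph $G$ if $G_W=G$, if $W$ is competitive ($W_{ii}=0$, and $W_{ij}<0$
for $i\neq j$), and if $W$ satisfies the nondegeneracy condition recalled in
Section~\ref{sec:prelim}.

\begin{definition}[\cite{CLM}]
A graph $G$ is a \emph{robust motif} if all admissible $W$ have the same
$\FP(W)$. It is \emph{invariant permitted} if $[n]\in\FP(W)$ for all admissible
$W$.
\end{definition}

To describe the robust motifs we need sources and targets. Let
$\sigma\subseteq[n]$ be nonempty. A \emph{source} of $\sigma$ is a node of
$\sigma$ that receives no edge from $\sigma$. A \emph{target} of $\sigma$ is a
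node $t$, \emph{inside or outside} $\sigma$, that receives an edge from every
node of $\sigma\setminus\{t\}$. A target of $G$ means a target of $[n]$. A
\emph{$2$-clique} is a pair of nodes joined in both directions. Two families of
graphs were introduced in \cite{CLM}:
\begin{itemize}
\item DAG1: $G$ is acyclic, has at least two nodes, and has a target $t$.
\item DAG2: $G$ has a target $t$ that lies in a $2$-clique $\{t,u\}$, no edge
leaves $\{t,u\}$, and the remaining nodes induce a nonempty acyclic graph.
\end{itemize}

\begin{theorem}[Curto, Langdon and Morrison {\cite[Theorem 1.6]{CLM}}]
\label{thm:main}
The robust motifs are exactly
\begin{itemize}
\item[(i)] the graphs in DAG1 and DAG2, and
\item[(ii)] the singleton, the $2$-clique, the independent set of size $2$, and
the $3$-cycle.
\end{itemize}
The four graphs in (ii) are invariant permitted.
\end{theorem}

The proof in \cite{CLM} is organized around the full support $[n]$. It first
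sorts all graphs according to whether this support occurs always, sometimes
(the \emph{flexible} motifs) or never. Graphs of the last kind are then reduced
to smaller ones by a collapse theorem, which deletes sources one at a time.
These steps draw on the general domination and parity theorems in \cite{CGM}.
The case $n=3$ was later treated with oriented matroids, allowing unequal
inputs \cite{CLM2}. We know of no other proof for general $n$.

In this article we look for obstructions to robustness only among
\emph{proper} supports. A fixed point with proper support has a silent neuron,
and the weights onto that neuron do not enter the linear system for the active
ones. We can therefore try to destroy the fixed point by tipping one
inequality. This leads to the following description, which we prove together
with Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rules}
A graph $G$ is a robust motif if and only if it obeys both of these rules:
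\begin{itemize}
\item[{\rm(S)}] if a nonempty set $\sigma\subseteq[n]$ has no source, then no
edge leaves $\sigma$;
\item[{\rm(T)}] every nonempty proper subset of $[n]$ has a target.
\end{itemize}
\end{theorem}

We use two facts relating fixed points to the graph. Both are proved here from
the definitions, but both have precedents in \cite{CLM}.
Lemma~\ref{lem:exclude} corresponds to parts (i) and (ii) of Proposition~3.2
there. Proposition~\ref{prop:rules} is in substance contained in Appendix~A.2
there, which studies the survival of fixed points but plays no part in the
original proof of Theorem~\ref{thm:main}. From \cite{CLM} we also take the
device of constant row sums, a weighted form of the uniform in-degree rule
\cite[Section~3.4]{CGM}; we merge the cases into one construction and check
that it can be made nondegenerate. The new step is Lemma~\ref{lem:graph}: rules
(S) and (T) by themselves determine the list of graphs. This is what makes the
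classification of flexible motifs and the collapse theorem unnecessary.

Section~\ref{sec:prelim} puts the fixed point equations in a convenient form.
Section~\ref{sec:st} proves the two facts just mentioned, and
Section~\ref{sec:robust} deduces Theorems~\ref{thm:main} and~\ref{thm:rules}.
The Appendix, on which these proofs do not depend, shows that no graph outside
(ii) is invariant permitted.

\section{Preliminaries}\label{sec:prelim}

Write $W_\sigma$ for the principal submatrix indexed by $\sigma$, and $\one$
for an all-ones vector. The matrix $W$ is \emph{nondegenerate} if, for every
nonempty $\sigma$, the matrix $I-W_\sigma$ is invertible and remains so when
any one of its columns is replaced by $\theta\one$. For $\sigma=\{i,j\}$ this
forces $W_{ij}\neq-1$.

It is convenient to record the weights in the matrix $A=W-I+\one\one^T$, whose
off-diagonal entries are $1+W_{ij}$. Let $\cW(G)$ be the set of all $W$ for
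which $A$ has zero diagonal and, for $i\ne j$,
\[
0<A_{ij}<1\ \text{ if } j\to i,\qquad A_{ij}<0\ \text{ if } j\not\to i .
\]
This is an open subset of the space of zero-diagonal matrices, and the
admissible matrices are its nondegenerate elements. They are \emph{dense} in
$\cW(G)$, because each determinant in the definition of nondegeneracy is a
polynomial in $W$ that is nonzero at $W=0$.

Put $|x|=\sum_i x_i$, so that $Wx=Ax+x-|x|\one$. Substituting this in
\eqref{eq:tln} shows that a vector $x\ge0$ with support $\sigma$ is a fixed
point if and only if
\begin{equation}\label{eq:fp}
(Ax)_i=|x|-\theta\ \text{ for } i\in\sigma,
\qquad
(Ax)_i\le|x|-\theta\ \text{ for } i\notin\sigma .
\end{equation}
The equalities here are the linear system $(I-W_\sigma)x_\sigma=\theta\one$.

Finally, every competitive $W$ has a fixed point with nonempty support. Indeed,
the continuous map $x\mapsto[Wx+\theta\one]_+$ sends the cube $[0,\theta]^n$
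into itself, so it fixes a point by Brouwer's theorem, and it does not fix $0$.
(Remark~\ref{rem:explicit} shows how to do without Brouwer's theorem.)

\section{Sources, targets, and fixed point supports}\label{sec:st}

A source together with a different target rules out a support for all weights.

\begin{lemma}\label{lem:exclude}
If $\sigma$ has a source $s$ and a target $t\neq s$, then
$\sigma\notin\FP(W)$ for every $W\in\cW(G)$.
\end{lemma}

\begin{proof}
For $j\in\sigma$ we have $A_{sj}\le 0\le A_{tj}$, and $A_{ts}>0$. Hence
$(Ax)_s\le0<(Ax)_t$ for every $x\geq 0$ with support $\sigma$, whereas
\eqref{eq:fp} requires $(Ax)_t\le(Ax)_s$.
\end{proof}

In contrast, a set that violates (S) or (T) is a support for some weights and
not for others.

\begin{proposition}\label{prop:rules}
Every robust motif obeys {\rm(S)} and {\rm(T)}.
\end{proposition}

\begin{proof}
Suppose that $\sigma$ violates one of the rules. For $i\in[n]$ put
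$d_i=\sum_{j\in\sigma}A_{ij}$. These sums involve different rows, so they can
be chosen independently as $W$ ranges over $\cW(G)$. Each can be made
arbitrarily close to $0$. By making all terms but one small, we can also give
$d_i$ any value in $(0,1)$ if $i$ receives an edge from $\sigma$, and any
negative value if $i$ is not a target of $\sigma$.

If $\sigma$ violates (S), let $d=\frac12$ and let $k\notin\sigma$ receive an
edge from $\sigma$; then all nodes of $\sigma\cup\{k\}$ receive such an edge.
If instead $\sigma$ violates (T), let $d=-\frac12$ and take any
$k\notin\sigma$; now no node is a target of $\sigma$. In either case we can
choose $W\in\cW(G)$ with
\[
d_i=d\ \text{ for } i\in\sigma,\qquad
d_i<d\ \text{ for } i\notin\sigma\cup\{k\},
\]
and with $d_k<d$ or $d_k>d$, whichever we please.

We may assume that $I-W_\sigma$ is invertible. To arrange this, replace $W$ by
$\lambda W$, where $\lambda$ is close to $1$ and is not a root of the nonzero
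polynomial $\det(I-\lambda W_\sigma)$. The row sums of $W_\sigma$ stay equal to
one another, $d$ moves only slightly, and the strict inequalities persist.

Let $x$ equal $c=\theta/(|\sigma|-d)>0$ on $\sigma$ and $0$ elsewhere. Then
\[
(Ax)_i=c\,d_i\qquad\text{and}\qquad |x|-\theta=c\,d .
\]
Thus $x$ is the unique solution of the equalities in \eqref{eq:fp} that
vanishes off $\sigma$. If $d_k<d$, all the inequalities in \eqref{eq:fp} hold
strictly, and $\sigma\in\FP(W)$. If $d_k>d$, the inequality at $k$ fails, and
$\sigma\notin\FP(W)$. Since $x_\sigma=\theta(I-W_\sigma)^{-1}\one$ depends
continuously on $W$, each conclusion holds on a neighborhood of the matrix in
question, and so for some admissible matrix. Hence $G$ is not robust.
\end{proof}

\section{Graphs obeying the rules and the proof of
Theorems~\ref{thm:main} and~\ref{thm:rules}}\label{sec:robust}

The remaining step concerns graphs only.

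\begin{lemma}\label{lem:graph}
A graph that obeys {\rm(S)} and {\rm(T)} is listed in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
\underline{Case 1}: $G$ has a target $t$. The nodes of a directed cycle
avoiding $t$ would form a set with no source and with an edge leaving it,
contrary to (S). So $G-t$ is acyclic. If $t$ has no outgoing edge, $G$ is the
singleton or lies in DAG1. If $t\to u$, then $\{t,u\}$ is a $2$-clique, and by
(S) no edge leaves it. Then $G$ is the $2$-clique or lies in DAG2.

\underline{Case 2}: $G$ has no target, so $n\ge2$. By (T), each set
$[n]\setminus\{i\}$ has a target $f(i)$. As $f(i)$ is not a target of $G$, we
have $f(i)\neq i$, and $i$ is the only other node that sends no edge to $f(i)$.
Thus $f(i)$ determines $i$, so $f$ is a permutation, and the edges missing from
$G$ are exactly the edges $i\to f(i)$. For $n=2$ this is the independent set,
and for $n=3$ it is the $3$-cycle. For $n\ge4$, every node has in-degree
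$n-2\ge2$ and therefore receives an edge from $[n-1]$. Then $[n-1]$ violates
(S).
\end{proof}

\begin{proof}[{\bf Proof of Theorems~\ref{thm:main} and~\ref{thm:rules}}]
By Proposition~\ref{prop:rules} and Lemma~\ref{lem:graph}, robust motifs obey
the rules, and graphs that obey the rules are on the list. We close the circle
by computing $\FP(W)$ for each listed graph and each admissible $W$. Recall
that $\FP(W)$ has at least one element and does not contain $\emptyset$.

Suppose $G$ is the singleton, the $2$-clique, or a member of DAG1 or DAG2. Its
target $t$ lies in a set $\tau$, either $\{t\}$ or a $2$-clique, such that no
edge leaves $\tau$ and $G-\tau$ is acyclic. Let $\sigma\neq\tau$ be nonempty.
If $\sigma\not\subseteq\tau$, the acyclic set $\sigma\setminus\tau$ has a
source $s$. This is also a source of $\sigma$, and $t\ne s$ is a target of
$\sigma$. Otherwise $\sigma$ consists of one node of the $2$-clique, which is a
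source, and the other node is a target. Either way Lemma~\ref{lem:exclude}
excludes $\sigma$, so $\FP(W)=\{\tau\}$.

In the $3$-cycle, every nonempty proper subset is $\{s\}$ or $\{s,t\}$ for some
edge $s\to t$. Lemma~\ref{lem:exclude} excludes these, so $\FP(W)=\{[3]\}$.

For the independent set we have $W_{12},W_{21}<-1$, and
\[
(\theta,0),\qquad(0,\theta),\qquad
\frac{\theta}{1-W_{12}W_{21}}\,(1+W_{12},\,1+W_{21})
\]
are fixed points. So $\FP(W)=\{\{1\},\{2\},\{1,2\}\}$.

None of these answers depends on $W$, and for the four graphs in (ii) the
answer contains $[n]$.
\end{proof}

\begin{remark}\label{rem:explicit}
The fixed points supplied by Brouwer's theorem can also be written down.
Suppose $p\ge0$ is nonzero and $Ap$ takes its largest value $v$ at every node
in the support of $p$. Then $v<|p|$, and $x=\theta p/(|p|-v)$ satisfies
\eqref{eq:fp}. For $\tau=\{t\}$ take the unit vector $p=e_t$, and for
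$\tau=\{t,u\}$ take $p=A_{tu}e_t+A_{ut}e_u$. For the cycle $1\to2\to3\to1$ take
$p=\operatorname{adj}(A)\one$, so that $Ap=\det(A)\one$. This $p$ is positive
because, up to cyclic relabeling, the cofactors of $A$ are $-A_{23}A_{32}$,
$A_{23}A_{31}$ and $A_{21}A_{32}$.

The condition on $p$ is familiar from game theory \cite{HS}: it says that
$p/|p|$ is a symmetric Nash equilibrium for the payoff matrix $A$. In that
language Lemma~\ref{lem:exclude} is the usual argument against dominated
strategies, and the $3$-cycle is rock--paper--scissors.
\end{remark}

\section{Appendix: invariant permitted motifs}

In \cite{CLM} the graphs in Theorem~\ref{thm:main}(ii) are called \emph{the}
four invariant permitted motifs, on the strength of Theorem~1.4(3) of that
paper. We did not need to know that there are no others, but this also has a
quick proof. It is dual to the node-complement argument of \cite{CLM}, and uses
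the standard technique of signing the rows of a sign pattern \cite{BS}.

\begin{proposition}
Every invariant permitted graph is listed in Theorem~\ref{thm:main}(ii).
\end{proposition}

\begin{proof}
Let $G$ be invariant permitted, and put $N_j=\{i: j\to i\}$. Suppose some
nonempty proper subset $\rho$ of $[n]$ is none of the sets $N_j$ and
$N_j\cup\{j\}$. Choose $y$ with sum zero, negative on $\rho$ and positive
elsewhere. For each $j$, some $i\neq j$ lies in exactly one of $\rho$ and
$N_j$, and then $y_iA_{ij}>0$. By making the other entries of each column
small, we make every entry of $y^TA$ positive. This is an open condition, so it
holds for an admissible $W$. But a full-support fixed point $x$ would give
$0<y^TAx=(|x|-\theta)\,y^T\one=0$, a contradiction.

Hence $2^n-2\le 2n$, that is, $n\le3$. If $n=3$, the six sets $N_j$ and
$N_j\cup\{j\}$ must be the six nonempty proper subsets. So the $N_j$ are
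distinct singletons, and $G$ is the $3$-cycle. If $n\le2$, the only graph not
in (ii) is the single edge, which Lemma~\ref{lem:exclude} rules out.
\end{proof}

\end{document}
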